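\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\av}[1]{\left\langle {#1}\right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A short proof of the six-dimensional reduction for globally coupled spiking neurons with Cauchy inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pietras, Cestnik and Pikovsky showed that the order parameter equations of an infinite network of quadratic integrate-and-fire neurons reduce, for every initial phase distribution, to three complex differential equations. These order parameter equations hold for Cauchy white noise and, under the usual analyticity assumption, for Cauchy-Lorentz distributed currents. We give an elementary proof of the reduction, based on one balance law for the squared order parameters. At the first mode, the law confines a Riccati flow to the unit disk, so that averaging the flow gives a solution. Summed over the modes, it shows that there is no other bounded solution, because the harmonic series diverges. With nonzero noise or heterogeneity, the same law gives attraction to the Ott-Antonsen manifold in a time-integrated sense. Convergence as $t\to\infty$ can fail for unbounded inputs. We prove it, at an exponential rate, for bounded external currents combined with gap junctions and with bounded or Dirac pulses.
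\end{abstract}
\maketitle

\section{Introduction}

Two exact reductions underlie much of the theory of sinusoidally coupled oscillators. Watanabe and Strogatz (WS) described identical noise-free units by three real variables~\cite{WS}, which parametrize a M\"obius map~\cite{MMS}. Ott and Antonsen (OA) found a two-dimensional invariant manifold that survives Cauchy-Lorentz heterogeneity~\cite{OA}, and it also survives Cauchy noise~\cite{TP,Tanaka}. For theta neurons and quadratic integrate-and-fire (QIF) neurons, the OA reduction yields closed equations for the firing rate $R$ and the mean voltage $V$~\cite{LBS,Laing,MPR,ClM}.

Building on work by Cestnik and Pikovsky on phase oscillators~\cite{CP}, Pietras, Cestnik and Pikovsky~\cite{PCP} removed the restriction to initial states on the OA manifold. They considered the network
\begin{equation}
\dot v_k=v_k^2-gv_k+I(t)+\Gamma I_k(t),\qquad k=1,\dots,N,
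\label{eq:qif}
\end{equation}
with a common input $I$ and individual Cauchy inputs $I_k$. Their main result is that for $N\to\infty$ the collective dynamics is given by
\begin{equation}
\dot\Phi=i\Phi^2-g\Phi-iI+\Gamma,\qquad
\dot\lambda=(2i\Phi-g)\lambda,\qquad
\dot\sigma=i\lambda,
\label{eq:main}
\end{equation}
together with
\begin{equation}
\pi R-iV=\Phi+\lambda\,\frac{\M(-\sigma)}{\sigma},
\label{eq:RV}
\end{equation}
where the fixed function $\M$ encodes the initial distribution. The derivation in Refs.~\cite{CP,PCP} passes through four generating functions, three partial differential equations and two auxiliary infinite systems. It then returns to the order parameters by binomial transforms.

Here we prove this result directly. We write down one solution of the order parameter equations, and show in a few lines that it is the only bounded one. Both steps use the same identity, Eq.~\eqref{eq:balance} below.

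The solution is made of known ingredients. Superpositions of OA states were studied in Refs.~\cite{EM,IO}. The M\"obius formula~\eqref{eq:mobius} appears in Ref.~\cite{CP} for OA initial data, and Cestnik and Martens~\cite{CM} established it for arbitrary arrays of complex Riccati equations; see also Refs.~\cite{MD,BT,PC}. Reference~\cite{CM} is the work closest to ours. It notes that noise and heterogeneity act like complex coefficients, and refers to Refs.~\cite{CP,PCP} for that case. Noisy neurons do not follow a common Riccati equation, so the M\"obius formula alone does not prove the reduction. Our uniqueness argument supplies this link. It is modeled on Carleman's criterion for Jacobi matrices~\cite{Akhiezer}. Its norm $\sum_n|u_n|^2/n$ was used by Liu~\cite{Liu} for the spectrum of the linearized order parameter equations, and related Fourier estimates were used by Dietert and Fernandez~\cite{DF} for the Kuramoto model. No result of these works is assumed in our proof.

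Sections~\ref{sec:model} and~\ref{sec:obs} recall the model and its observables. Section~\ref{sec:red} states the reduction and contains its entire proof, including the WS case. Section~\ref{sec:oa} treats the separate question of attraction to the OA manifold. There a condition on the input, not stated in Ref.~\cite{PCP}, turns out to be needed. Section~\ref{sec:disc} compares the derivations.

\section{Spiking neurons with Cauchy inputs}
\label{sec:model}

\subsection{Voltage and phase variables}

In Eq.~\eqref{eq:qif}, $g$ is real, $\Gamma\ge0$, and a voltage that reaches $+\infty$ is reset to $-\infty$. The theta-neuron phase is defined by $v=\tan(\theta/2)$, so that $e^{i\theta}=(1+iv)/(1-iv)$. The same substitution $z=(1+iv)/(1-iv)$ turns the complex equation $\dot v=v^2-gv+I+i\Gamma$ into
\begin{equation}
\dot z=f(z)=\tfrac12\big[(iI-\Gamma)(1+z)^2-i(1-z)^2+g(1-z^2)\big]=az^2+bz+c,
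\label{eq:ric}
\end{equation}
with
\[
a=\tfrac12[i(I-1)-g-\Gamma],\qquad b=i(I+1)-\Gamma,\qquad c=\tfrac12[i(I-1)+g-\Gamma].
\]
For every real input,
\begin{equation}
c=-a^*-\Gamma,\qquad \re b=-\Gamma,\qquad f(-1)=-2i.
\label{eq:abc}
\end{equation}

\subsection{Order parameters in the thermodynamic limit}

The inputs $I_k$ are independent Cauchy white noises, or quenched Cauchy-Lorentz currents, or a convex combination of the two, all centered and of unit half-width. The order parameter $Z_n(t)$ is the population mean of $e^{in\theta}$. As a function of $v$, $e^{in\theta}$ is bounded and analytic in the upper half-plane. Averaging it over a Cauchy shift of half-width $\epsilon$ therefore amounts to the shift $i\epsilon$, and the noise acts on it like an imaginary current. Quenched currents have the same effect under the OA assumption that the state depends analytically on the current~\cite{OA}. One obtains
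\begin{equation}
\dot Z_n=n\,(aZ_{n+1}+bZ_n+cZ_{n-1}),\qquad n\ge1.
\label{eq:hier}
\end{equation}
This is the infinite system that is reduced in Ref.~\cite{PCP}, and it is our starting point too.

We assume that $I(t)$ is real and locally integrable on the time interval considered, which starts at $t=0$. Differential equations are understood in integrated form. The initial phases may have any probability distribution, with or without a density. Angular brackets always denote the average over the \emph{initial} value $\xi=e^{i\theta(0)}$. Thus the order parameters satisfy
\begin{equation}
Z_0=1,\qquad |Z_n(t)|\le1,\qquad Z_n(0)=\av{\xi^n}.
\label{eq:adm}
\end{equation}
The function in Eq.~\eqref{eq:RV} is
\begin{equation}
\M(k)=\sum_{n\ge1}Z_n(0)k^n=\av{\frac{k\xi}{1-k\xi}},\qquad |k|<1.
\label{eq:M}
\end{equation}
The quotient $\M(k)/k$ is regular at $k=0$.

\section{Observables and recurrent input}
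\label{sec:obs}

In terms of the order parameters, the firing rate and the mean voltage are~\cite{MPR,PCP}
\begin{equation}
\pi R-iV=1+2\sum_{n\ge1}(-1)^nZ_n.
\label{eq:obs}
\end{equation}
The recurrent inputs discussed in Ref.~\cite{PCP} have the form
\begin{equation}
I=I_0+gV+\kappa S,\qquad \tau_s\dot S=\bar\rho-S,
\label{eq:coupling}
\end{equation}
with an external current $I_0$, a real synaptic strength $\kappa$, and $\tau_s\ge0$. Here $\bar\rho$ is the population mean of a pulse profile $\rho(\theta)$. It is bounded if the profile is bounded, and it equals $\pi R$ for Dirac pulses. The form~\eqref{eq:coupling} is used only in Section~\ref{sec:exp}.

\section{Six-dimensional reduction}
\label{sec:red}

Following Ref.~\cite{PCP}, we define $Q,y,s$ by
\begin{equation}
\dot Q=f(Q),\qquad \dot y=(2aQ+b)y,\qquad \dot s=-ay,\qquad (Q,y,s)\big|_{t=0}=(0,1,0),
\label{eq:Qys}
\end{equation}
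and put
\begin{equation}
\Phi=\frac{1-Q}{1+Q},\qquad \lambda=\frac{2y}{(1+Q)^2},\qquad \sigma=s+\frac{y}{1+Q}.
\label{eq:change}
\end{equation}
In this section we prove the following, under the assumptions of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] The solution of Eqs.~\eqref{eq:Qys} exists on the whole time interval, with $|Q|<1$ and $|s|<1$. System~\eqref{eq:hier} has exactly one solution satisfying~\eqref{eq:adm}, namely
\begin{equation}
Z_n=\av{\Big(Q+\frac{y\xi}{1+s\xi}\Big)^{n}}
=Q^n+\sum_{m=1}^n\binom nm\frac{Q^{n-m}y^m}{(m-1)!}\,
\frac{d^{m-1}}{dk^{m-1}}\frac{\M(k)}{k}\bigg|_{k=-s}.
\label{eq:Zn}
\end{equation}
\item[(ii)] The variables $(\Phi,\lambda,\sigma)$ start at $(1,2,1)$ and obey Eqs.~\eqref{eq:main}. For $\Gamma>0$ and $t>0$, we have $|\sigma|<1$, the series~\eqref{eq:obs} converges, and Eq.~\eqref{eq:RV} holds. For $\Gamma=0$ or $t=0$, Eq.~\eqref{eq:RV} holds whenever the series converges or is Abel summable, with $\M(-\sigma)$ read as a boundary value.
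\item[(iii)] For $\Gamma=0$, Eqs.~\eqref{eq:main} reduce to three real equations.
\end{enumerate}

\subsection{Reduction for the order parameters}
\label{sec:op}

\paragraph{Balance law.}
Let $u_0,u_1,\dots$ be any functions that satisfy Eqs.~\eqref{eq:hier}. Multiply the $n$th equation by $2u_n^*/n$, take the real part, and use~\eqref{eq:abc}. This gives
\begin{equation}
\frac1n\frac{d}{dt}|u_n|^2=J_n-J_{n-1}-\Gamma|u_{n-1}+u_n|^2,
\qquad J_n=2\re(a\,u_n^*u_{n+1})-\Gamma|u_n|^2.
\label{eq:balance}
\end{equation}

\paragraph{One solution.}
For $|\xi|\le1$, let $z(t;\xi)$ solve Eq.~\eqref{eq:ric} with $z(0;\xi)=\xi$. By the chain rule, $u_n=z^n$ satisfies Eqs.~\eqref{eq:hier}. For $n=1$ the balance law reads
\begin{equation}
\dot X=[2\re(az)-\Gamma]\,X+\Gamma|1+z|^2,\qquad X=1-|z|^2.
\label{eq:X}
\end{equation}
This is a linear equation for $X$ with a nonnegative source. Hence $|z|\le1$, and $z$ cannot blow up. Moreover, $z\equiv-1$ is not a solution on any interval, by~\eqref{eq:abc}. Therefore
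\begin{equation}
|z(t;\xi)|<1\qquad\text{if }|\xi|<1,\text{ or if }\Gamma>0\text{ and }t>0.
\label{eq:strict}
\end{equation}
Since Eqs.~\eqref{eq:hier} are linear, the averages $\av{z^n}$ solve them, and these averages satisfy~\eqref{eq:adm}.

\paragraph{No other solution.}
Let $u_n$ be the difference of two solutions satisfying~\eqref{eq:adm}. Then $u_0=J_0=0$, $u_n(0)=0$ and $|u_n|\le2$. Fix a time $T$, and set
\[
A=\int_0^T|a|\,dt,\qquad e_n=\int_0^T|a|\,|u_n|^2\,dt\le4A.
\]
Sum Eq.~\eqref{eq:balance} over $1\le n\le m$ and integrate. The fluxes telescope, and $J_m\le|a|(|u_m|^2+|u_{m+1}|^2)$, so
\begin{equation}
\sum_{n=1}^m\frac{|u_n(t)|^2}{n}\le e_m+e_{m+1},\qquad 0\le t\le T.
\label{eq:tele}
\end{equation}
Multiplying by $|a(t)|$ and integrating once more gives $\sum_{n\le m}e_n/n\le8A^2$ for all $m$. As the harmonic series diverges, $e_m+e_{m+1}$ must tend to zero along a subsequence. Then~\eqref{eq:tele} forces $u_n\equiv0$ for every $n$. We conclude that $Z_n=\av{z^n}$.

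\paragraph{Explicit form.}
We have $Q=z(t;0)$, so $|Q|<1$. The equations for $y$ and $s$ are then solved by quadratures, and $y$ never vanishes. Both $z-Q$ and $y\xi/(1+s\xi)$ solve $\dot D=(2aQ+b)D+aD^2$ with $D(0)=\xi$. Hence, as in Ref.~\cite{CM},
\begin{equation}
z(t;\xi)=Q+\frac{y\xi}{1+s\xi}
\label{eq:mobius}
\end{equation}
until the denominator vanishes. It never does, because $|z-Q|\le2$ and $y\ne0$. This is true for all $|\xi|\le1$, so $|s|<1$. The second expression in~\eqref{eq:Zn} is the binomial expansion of the first, since the $(m-1)$th derivative of $\M(k)/k$ is $(m-1)!\av{\xi^m/(1-k\xi)^m}$. This proves~(i).

\subsection{Reduction for the firing rate and the voltage}
\label{sec:rv}

By Eqs.~\eqref{eq:change} and~\eqref{eq:mobius}, $1+z=(1+Q)(1+\sigma\xi)/(1+s\xi)$. Thus, wherever $z\ne-1$,
\begin{equation}
w:=\frac{1-z}{1+z}=\Phi-\frac{\lambda\xi}{1+\sigma\xi},
\qquad
\dot w=-\frac{2f(z)}{(1+z)^2}=iw^2-gw-iI+\Gamma.
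\label{eq:w}
\end{equation}
Insert $w=\Phi-\lambda\xi+\lambda\sigma\xi^2-\cdots$ into the second relation. Since $\lambda\neq0$, the coefficients of $1$, $\xi$ and $\xi^2$ give the three equations~\eqref{eq:main}.

Let $\Gamma>0$ and $t>0$. By~\eqref{eq:strict} and continuity, $\max_{|\xi|\le1}|z|<1$. So $1+\sigma\xi$ has no zero in the closed unit disk, that is, $|\sigma|<1$. Summing a uniformly convergent geometric series, we obtain Eq.~\eqref{eq:RV}:
\[
\pi R-iV=\Big\langle 1+2\sum_{n\ge1}(-z)^n\Big\rangle=\av{w}=\Phi+\lambda\,\frac{\M(-\sigma)}{\sigma}.
\]

For $\Gamma=0$ or $t=0$ the series~\eqref{eq:obs} may diverge, for instance when a cluster of neurons fires at once. In all cases, however, the same summation applies to $rz$ with $0<r<1$. Let $\Phi_r,\lambda_r,\sigma_r$ be the expressions~\eqref{eq:change} with $(rQ,ry,s)$ in place of $(Q,y,s)$. Then $|\sigma_r|<1$ and
\begin{equation}
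1+2\sum_{n\ge1}(-r)^nZ_n=\Phi_r+\lambda_r\,\frac{\M(-\sigma_r)}{\sigma_r}.
\label{eq:abel}
\end{equation}
If the left side has a limit as $r\to1$, we get Eq.~\eqref{eq:RV} with $\M(-\sigma)=\lim_{r\to1}\M(-\sigma_r)$. This proves~(ii).

We add three remarks.

First, feedback needs no separate argument. Along a solution of the coupled system, $I$ is just a function of time, so (i) and (ii) apply. Every mean field is then expressed through the three variables and $\M$, which closes the equations. Conversely, a solution of the closed equations with locally integrable input solves system~\eqref{eq:hier} through Eq.~\eqref{eq:Zn}. Its phase distribution is the mixture, over $\xi$, of the wrapped Cauchy distributions with parameters $z(t;\xi)$.

Second, the triangular relations~\eqref{eq:Zn} recover all Taylor coefficients of $\M(k)/k$ at $k=-s$ from the values of $Z_n,Q,y$ at any one time. In this sense $\M$ is an integral of motion.

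Third, other initial values in~\eqref{eq:Qys}, with $|Q(0)|<1$ and $y(0)\ne0$, only relabel the neurons. One then defines $\xi$ by requiring that the right side of Eq.~\eqref{eq:mobius} equal $e^{i\theta(0)}$ at $t=0$.

\subsection{Noise-free identical neurons}

Write $x=\re\Phi$, which is positive because $|Q|<1$. Equations~\eqref{eq:main} give
\begin{equation}
\dot x=\Gamma-(g+2\im\Phi)\,x,
\label{eq:x}
\end{equation}
and hence
\[
\frac{d}{dt}(\lambda-2x\sigma)=-(g+2\im\Phi)(\lambda-2x\sigma)-2\Gamma\sigma.
\]
Initially $\lambda=2x\sigma$, and for $\Gamma=0$ this persists. Then $\dot\sigma=2ix\sigma$, so $\sigma=e^{i\zeta}$ with real $\zeta$. We are left with the WS equations in the form given in Ref.~\cite{PCP},
\[
\dot\Phi=i\Phi^2-g\Phi-iI,\qquad \dot\zeta=2\re\Phi,
\]
and Eq.~\eqref{eq:RV} becomes $\pi R-iV=\Phi+2x\,\M(-e^{i\zeta})$. This proves~(iii).

\section{Attraction to the Ott-Antonsen manifold}
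\label{sec:oa}

The OA manifold consists of the states with $Z_n=Z_1^n$ for all $n$. In this section $\Gamma>0$, and we consider a solution defined for all $t\ge0$.

\subsection{Arbitrary input}

We first show that each $u_n=Z_n-Q^n$ is square integrable in time, for any locally integrable input. These differences solve Eqs.~\eqref{eq:hier} with $u_0=0$. By~\eqref{eq:strict} they decay geometrically in $n$, uniformly on each interval $[1,T]$. We may therefore sum the balance law over all $n$ and integrate, which yields
\begin{equation}
\Gamma\int_1^\infty\sum_{n\ge1}|u_{n-1}+u_n|^2\,dt\le\sum_{n\ge1}\frac{|u_n(1)|^2}{n}<\infty.
\label{eq:L2}
\end{equation}
Induction on $n$ gives $\int_1^\infty|Z_n-Q^n|^2dt<\infty$. If $I$ is bounded, then each $\dot u_n$ is bounded too, and so $Z_n-Q^n\to0$.

The last conclusion requires some condition on $I$. From Eqs.~\eqref{eq:main} and~\eqref{eq:x},
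\begin{equation}
\frac{|y|}{1-|Q|^2}=\frac{|\lambda|}{2x}=\exp\Big(-\Gamma\int_0^t\frac{dt'}{x}\Big).
\label{eq:y}
\end{equation}
Reference~\cite{PCP} infers $y\to0$ from a relation of this kind in two cases: when $Q$ stays away from $-1$, and when $Q\to-1$. These cases are not exhaustive. Choose a smooth function $x>0$ with $\int_0^\infty dt/x<\infty$, such that $x(j)=1$ and $\dot x(j)=\Gamma-g$ at all integers $j\ge0$. Define $\im\Phi$ by Eq.~\eqref{eq:x}, and define a smooth input $I$ by the imaginary part of the equation for $\Phi$. Then $\Phi(j)=1$ and $Q(j)=0$, so $|y(j)|$ is bounded away from zero by~\eqref{eq:y}. If half of the neurons start at $\xi=i$ and half at $\xi=-i$, then
\[
|Z_2-Z_1^2|=\frac{|y|^2}{|1+s^2|^2}\ge\frac{|y|^2}{4}.
\]
This state does not converge to the OA manifold.

\subsection{Exponential convergence under recurrent coupling}
\label{sec:exp}

The couplings of Ref.~\cite{PCP} do not produce such behavior, although their input is not bounded a priori. Suppose that $I$ is bounded, or that it has the form~\eqref{eq:coupling} with bounded $I_0(t)$ and with bounded or Dirac pulses. We show that there are $C,\nu>0$ such that
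\begin{equation}
|y|+|\lambda|+|\pi R-iV-\Phi|+\frac1n|Z_n-Q^n|\le Ce^{-\nu t}\qquad(t\ge1,\ n\ge1).
\label{eq:exp}
\end{equation}
Below, $t\ge1$ and $|\xi|\le1$. The letter $C$ denotes constants that may depend on the solution, but not on $t$ or $\xi$.

\paragraph{Contraction.}
By~\eqref{eq:strict}, $\re w>0$. We compare $w$ with $\Phi$ through a function of their hyperbolic distance (cf.\ Ref.~\cite{EM}). Both solve the differential equation in~\eqref{eq:w}, so
\[
\delta=\frac{|w-\Phi|^2}{x\,\re w}\qquad\text{obeys}\qquad
\dot\delta=-\Gamma\Big(\frac1x+\frac1{\re w}\Big)\delta.
\]
At $t=1$, $\delta$ is bounded in $\xi$. The ratio $q=|w-\Phi|/x$ satisfies $q^2\le\delta(1+q)$, whence $q\le\delta+\sqrt\delta$. Therefore
\begin{equation}
|w-\Phi|\le Cx\exp\Big(-\frac\Gamma2\int_1^t\frac{dt'}{x}\Big).
\label{eq:contr}
\end{equation}
Now $\pi R-iV=\av w$, $|z-Q|\le2|w-\Phi|$ and $|y|\le2|\lambda|$, while $|\lambda|\le2|w-\Phi|$ at $\xi=1$. So~\eqref{eq:exp} follows once we know that $x$ is bounded.

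\paragraph{Size of the input.}
Averaging~\eqref{eq:contr} gives $0<\pi R\le Kx$ and $|V|\le K|\Phi|$ for some constant $K$. It follows that
\begin{equation}
|I|\le C(1+|\Phi|),
\label{eq:growth}
\end{equation}
except that for Dirac pulses with $\tau_s>0$ we must still bound $S$. In that case $S$ is bounded below, since $R>0$. Take $L\ge\max(1,2K|\kappa|)$ and let $\psi=\arg(L+\Phi)\in(-\pi/2,\pi/2)$. Using $|L+\Phi|\ge\max(L,|\Phi|)$, we find
\[
\dot\psi=x-L+\im\frac{iL^2+gL+\Gamma-iI}{L+\Phi}\ \ge\ x-C-\frac{|S|}{2K}.
\]
Combined with $\tau_s\dot S\le Kx-S$, this shows that $U=\tau_sS-K\psi$ obeys $\dot U\le C-U/(2\tau_s)$. Hence $U$ and $S$ are bounded above, and~\eqref{eq:growth} holds here as well.

\paragraph{Boundedness of $x$.}
Let $p=1+Q=2/(1+\Phi)$. By~\eqref{eq:growth}, the product $Ip$ is bounded, and so is $I\im Q=I\im p$. Equations~\eqref{eq:ric} and~\eqref{eq:X} with $z=Q$ then give
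\[
|\dot p+2i|\le C|p|,\qquad \dot X\ge-CX+\Gamma|p|^2,\qquad X=1-|Q|^2.
\]
Integrate $(\dot p+2i)\sin\pi(t'-t)$ by parts over $t\le t'\le t+1$. The first inequality yields $4/\pi\le(\pi+C)\int_t^{t+1}|p|\,dt'$. The second one and the Cauchy-Schwarz inequality then yield
\[
X(t+1)\ge\Gamma e^{-C}\int_t^{t+1}|p|^2\,dt'\ge\frac{16\,\Gamma e^{-C}}{\pi^2(\pi+C)^2}.
\]
Thus $Q$ stays away from the unit circle, and $x$ is bounded. This proves~\eqref{eq:exp}.

\section{Discussion and conclusion}
\label{sec:disc}

The reduction of Ref.~\cite{PCP} says that the order parameters of the population are the moments of a deterministic Riccati flow in the unit disk. Such a flow is a M\"obius map, which has three complex parameters. That these moments solve system~\eqref{eq:hier} is the chain rule. That they are its only bounded solution with the given initial data follows from a telescoping sum. These two observations replace the chain of generating functions and auxiliary systems in Refs.~\cite{CP,PCP}. The function $\M$ enters only at the end, as a name for an average.

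The shorter route also settles the questions of convergence that formal power series leave open. Equations~\eqref{eq:Zn} and~\eqref{eq:RV} evaluate $\M$ at $-s$ and $-\sigma$, although $\M$ is in general defined only in the unit disk. The bound $|s|<1$ is reported in Ref.~\cite{CP} as a numerical observation. Here it is a by-product of the proof, as is $|\sigma|<1$ for $\Gamma>0$ and $t>0$.

Our modeling assumptions are those of Ref.~\cite{PCP}. We work in the thermodynamic limit from the outset, and for quenched currents system~\eqref{eq:hier} rests on the OA analyticity assumption. Within this setting the reduction holds for every initial distribution and every locally integrable input. Only the convergence to the OA manifold as $t\to\infty$ needs a further condition on the input, and for $\Gamma>0$ and bounded external current it holds for all the couplings~\eqref{eq:coupling} with bounded or Dirac pulses.

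\end{document}
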